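# Near-minimax posterior convergence rates for all subcompositions and amalgamations under a single prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a prior for densities on the $d$-dimensional simplex whose posterior is rate-optimal, up to a logarithmic factor, for the joint density and for every subcomposition and amalgamation at once. If the sampling density is strictly positive and $\alpha$-Hölder, the posterior of each such $m$-dimensional summary converges in $L_1$ at the rate $n^{-\alpha/(2\alpha+m)}(\log n)^{(d+3)/2}$. This holds for every $d\ge2$ and every $\alpha>0$ below an arbitrary preassigned bound, and the prior depends on neither $\alpha$ nor $n$. In contrast, the Dirichlet process mixture of Barrientos, Jara and Wehrhahn attains, in the worst case, only the $d$-dimensional rate for the ratio of two parts.

**Keywords:** Simplex, Bayesian nonparametrics, Subcompositional coherence, Plug-in property, Adaptation.

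## 1 Introduction

Mixtures of Dirichlet densities are a natural Bayesian model for observations in the simplex $\Delta_d=\{\mathbf y\in[0,1]^d:\sum_i y_i\le1\}$. Barrientos et al. (2015) built such a model from the random Bernstein polynomials of Petrone (1999). Barrientos et al. (2016) coarsened it, following Kruijer & van der Vaart (2008), and obtained the minimax rate $n^{-\alpha/(2\alpha+d)}$, up to a logarithm, for strictly positive $\alpha$-Hölder densities with $\alpha\le1$. Adaptation to higher smoothness is known for mixtures of beta and normal densities (Rousseau, 2010; Shen et al., 2013). These results all concern the density of the whole observation.

A composition, however, is usually interpreted through a few parts at a time, or through totals of groups of parts. The principle of subcompositional coherence (Aitchison, 1986) asks that conclusions about some parts should not depend on which other parts were recorded. Consider what this means for rates. An analyst who records $m+1$ parts can estimate their distribution at the rate $n^{-\alpha/(2\alpha+m)}$. An analyst who records $d+1$ parts and marginalizes a joint posterior is guaranteed only $n^{-\alpha/(2\alpha+d)}$. We show that this loss does occur for the model of Barrientos et al. (2016). With ten parts and Lipschitz densities, its worst-case error for the ratio of two parts is at least $n^{-1/11}$, up to a logarithm, whereas the optimal rate is $n^{-1/3}$.

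One summary can be protected by giving independent priors to its marginal and to the corresponding conditional distribution; Kessler et al. (2015) give a related construction for finitely many functionals. Overlapping summaries admit no common factorization of this kind. Even in Gaussian models, requiring such independence in all directions determines the form of the prior (Geiger & Heckerman, 2002). The theory of Ghosal et al. (2000) does not help either, because its rates are limited by the prior mass near the joint density.

The question is a Bayesian form of the plug-in problem of Bickel & Ritov (2003). The closest results we know concern real-valued functionals (Rivoirard & Rousseau, 2012; Castillo & Rousseau, 2015), and supremum or multiscale losses under spike-and-slab priors (Hoffmann et al., 2015; Ray, 2017; Castillo & Mismer, 2021). We know of no earlier prior shown to attain the optimal rates for a joint density and for overlapping marginal densities of all dimensions.

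We prove that such a prior exists, up to logarithmic factors, for strictly positive Hölder densities. It handles any finite family of smooth summaries fixed in advance, in the sense of Section 2. The family may contain all subcompositions, all amalgamations and any finite list of log-contrasts. The prior adapts to every $\alpha\in(0,r)$, where $r$ is arbitrary but fixed. No lower bound on $\alpha$ in terms of $d$ is needed, and nothing is assumed about how the summaries overlap. This is an existence result: the prior is a discrete prior on log-spline densities, and we make no claim about computation.

We borrow log-splines from Stone (1990), code-length priors from Barron & Cover (1991), and multiplicative correction of marginals from iterative proportional fitting (Csiszár, 1975). Bounding a posterior by mapping the parameter space into itself is used by Hoffmann et al. (2015) and, with shifts, by Castillo & Rousseau (2015). The main new device is a hierarchy of truncations, which keeps the log-density bounded without obstructing the correction of marginals.

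## 2 The log-spline model and properties

Let $d\ge2$. Densities are taken with respect to the uniform probability measure $\lambda$ on $\Delta_d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\lambda)$, $\|\cdot\|_q$ for the norm of $L_q(\lambda)$, and $H(p,f)=\|\sqrt p-\sqrt f\|$.

For $\alpha>0$ and $L\ge2$, let $\mathcal F(\alpha,L)$ be the set of densities $f\ge1/L$ that extend to $\mathbb R^d$ with $C^\alpha$ norm at most $L$. This norm bounds the derivatives of order up to $\lceil\alpha\rceil-1$ and the Hölder constant, with exponent $\alpha-\lceil\alpha\rceil+1$, of those of highest order.

Put $y_{d+1}=1-\sum_{i\le d}y_i$, and let $x_i=\log(y_i/y_{d+1})$, $i\le d$, be the log-ratio coordinates. A *summary* of dimension $m=m(T)\in\{1,\dots,d\}$ is a smooth map $T:\mathbb R^d\to\mathbb R^m$ of $\mathbf x$ such that each derivative of positive order is bounded and $\nabla T\,\nabla T^\top\ge cI$ for some $c>0$. We also view $T$ as a function of $\mathbf y$. The $L_1$ distance between the densities of $T$ under $p$ and under $f$ is

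$$d_T(p,f)=\sup_{|\phi|\le1}\langle f-p,\phi\circ T\rangle .$$

It does not depend on how the range of $T$ is parametrized.

Every full-rank linear map of $\mathbf x$ is a summary. So is every *grouping*

$$T_l=\log\frac{\sum_{i\in A_l}y_i}{\sum_{i\in A_0}y_i},\qquad l=1,\dots,m,$$

where $A_0,\dots,A_m$ are disjoint nonempty sets of parts. Indeed, its derivatives are polynomials in the within-group proportions. Moreover, multiplying the parts in $A_l$ by $e^h$ translates $\mathbf x$, adds $h$ to $T_l$ and fixes the other components, so $\nabla T$ has a constant right inverse. Subcompositions are groupings into singletons, and amalgamations are groupings that partition the parts.

Fix a finite family $\mathcal T$ of summaries and an integer $r\ge1$.

**Function spaces.** Let $\mathcal S_j$, $j\ge0$, consist of the restrictions to $\Delta_d$ of tensor-product splines of degree $r$ with simple knots on $2^{-j}\mathbb Z$. Let $P_j$ be the orthogonal projection onto $\mathcal S_j$. Put $P_{-1}=0$ and $Q_j=P_j-P_{j-1}$, and let $\mathcal W_j$ be the range of $Q_j$.

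Summaries are Lipschitz and $\mathbf x$ has exponential tails under $\lambda$. Hence there is an integer $A$ such that $\lambda\{T\notin[-AJ,AJ]^m\}\le2^{-2rJ}$ for all $J\ge1$ and $T\in\mathcal T$. Let $\mathcal G(T,J)$ be the space of functions $q\circ T$, where $q$ vanishes outside this box and is a polynomial of degree less than $r$ on each dyadic cube of side $2^{-J}$. For $s\ge1$ put

$$\mathcal G_s=\mathcal S_{\lfloor s/d\rfloor}+\sum_{T\in\mathcal T}\mathcal G\big(T,\lceil s/m(T)\rceil\big),\qquad\text{so that}\quad \dim\mathcal G_s=\mathcal O(s^d2^s).$$

For $0\le j\le s$, let $\mathcal N_{j,s}$ be a maximal $2^{-(2r+1)s}$-separated subset, in supremum norm, of $\{w\in Q_j\mathcal G_s:\|w\|_\infty\le2^s\}$, chosen to contain $0$. Then $\log\#\mathcal N_{j,s}=\mathcal O(s^{d+1}2^s)$.

**Parameters.** Put $u_j=\lfloor2d\log(j+1)\rfloor$ and, for $1\le u\le u_j$,

$$R_{j,u}=e^u(j+1)^{-6d},\qquad \mathcal C_{j,u}=\{w\in\mathcal W_j:\|w\|_\infty\le R_{j,u}\}.$$

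Level $j$ of a parameter $\theta$ has two ingredients:

- *free coordinates* $B_{j,s}\in\mathcal N_{j,s}$, one for each $s\ge\max(j,1)$;
- a *word*, whose letters are triples $(u,s,b)$ with $1\le u\le u_j$, $s\ge\max(j,1)$ and $b\in\mathcal N_{j,s}$.

The word is read from left to right and acts on *registers* $Z_{j,1},\dots,Z_{j,u_j}$, which are initially zero. The letter $(u,s,b)$ performs the update

$$X=b+\sum_{v\ge u}Z_{j,v},\qquad Z_{j,u}\leftarrow X',\qquad Z_{j,v}\leftarrow0\quad(v>u),\tag{1}$$

where $X'$ is the point of $\mathcal C_{j,u}$ nearest to $X$ in $L_2(\lambda)$.

Let $\Theta$ be the countable set of parameters with finitely many letters and finitely many nonzero free coordinates. Using the final values of the registers, define

$$U_j=\sum_sB_{j,s}+\sum_uZ_{j,u}\in\mathcal W_j,\qquad U_\theta=\sum_jU_j,\qquad p_\theta=\frac{e^{U_\theta}}{\int e^{U_\theta}d\lambda}.$$

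**The prior.** Give the *length* $a_s=A_0s^{d+1}2^s$ to each nonzero $B_{j,s}$ and to each letter $(u,s,b)$. Let $|\theta|$ be the total length. Choose $A_0\ge1$ so large that $\sum_{s}\sum_{j\le s}(1+u_j)\,\#\mathcal N_{j,s}\,e^{-a_s}\le1/2$. Summing geometric series gives

$$\sum_{\theta\in\Theta}e^{-|\theta|}\le2.\tag{2}$$

Put $\Lambda_u=\exp\{(1+1/d)^u\}$ and $\psi_j(w)=\exp\{(j+1)^{8d}\|w\|_\infty\}-1$. The prior is

$$\Pi(\theta)\propto e^{-\Gamma(\theta)},\qquad\Gamma=\sum_j\Gamma_j,\tag{3}$$

where

$$\Gamma_j=4(j+1)\Big\{\sum_{s:B_{j,s}\ne0}a_s+\sum_{\text{letters }(u,s,b)\text{ at level }j}\Lambda_ua_s\Big\}+\sum_s\psi_j(B_{j,s}).$$

The free coordinates let the posterior correct an $m$-dimensional summary at an $m$-dimensional price. The penalty $\psi_j$ keeps the log-density bounded, but it could also resist those corrections. The words prevent this, because a heavily penalized coordinate can be moved into a register and truncated. The prices $\Lambda_u$ keep the contents of the high registers simple enough for the effect of this truncation on the likelihood to be controlled.

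Suppose that $\mathbf y_1,\dots,\mathbf y_n$ are independent with density $f$, and put

$$\epsilon_m=n^{-\alpha/(2\alpha+m)},\qquad\delta_m=(\log n)^{(d+3)/2}\epsilon_m .$$

**Theorem 1.** *Let $\Pi$ be the prior (3). For every $\alpha\in(0,r)$ and $L\ge2$ there is a constant $C$ such that, with probability tending to one uniformly over $f\in\mathcal F(\alpha,L)$,*

$$\Pi\Big\{H(p_\theta,f)\le C\delta_d\ \text{ and }\ d_T(p_\theta,f)\le C\delta_{m(T)}\text{ for all }T\in\mathcal T\ \Big|\ \mathbf y_1,\dots,\mathbf y_n\Big\}\ge1-\frac1n .$$

Since $H^2$ and $d_T$ are convex and bounded, the posterior mean attains the same rates. The next theorem shows that the powers of $n$ are optimal, and that the earlier Dirichlet mixtures miss them.

**Theorem 2.** *Let $\alpha>0$ and $L\ge2$.*

*(i) For every summary $T$ of dimension $m$, the minimax $L_1$ risk over $\mathcal F(\alpha,L)$ for estimating the density of $T$ from $\mathbf y_1,\dots,\mathbf y_n$ is at least $c\,\epsilon_m$ for some $c>0$ and all large $n$.*

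*(ii) Let $\tilde\Pi$ be a prior under which $k\sim\rho$ and, given $k$, $p$ is a mixture of Dirichlet densities with positive integer parameters summing to at most $k+d$. Assume that $\rho(1)>0$ and $\rho(k)\le B\exp(-\beta k^{d/2})$ for some $B,\beta>0$. For every grouping $T$ with $m=1$ there are $c>0$ and $f_n\in\mathcal F(\alpha,L)$ such that, in probability under $f_n$,*

$$\tilde\Pi\Big\{d_T(p,f_n)\ge c\,\big(n(\log n)^{d/2}\big)^{-\alpha/(2\alpha+d)}\ \Big|\ \mathbf y_1,\dots,\mathbf y_n\Big\}\to1 .$$

Every prior covered by Theorem 2 of Barrientos et al. (2016) satisfies the assumptions of part (ii).

## 3 Proofs

The constants $c$, $C$ and those implicit in $\lesssim$ may depend on the prior, $\alpha$ and $L$. They do not depend on $n$, $f$, $\theta$ or the levels. We always take $n$ large. Write $\|g\|_{(r)}=\sum_{|a|\le r}\|\partial^ag\|$.

We use the Bramble–Hilbert lemma (Brenner & Scott, 2008, Chapter 4) in the following form. Consider a convex set of diameter $h$ that contains a ball of radius $ch$. On this set, the $L_q$ distance from $g$ to the polynomials of degree less than $r$ is at most $Ch^r\sum_{|a|=r}\|\partial^ag\|_q$.

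### 3.1 Auxiliary results

A *cell* of level $j$ is a cube $I=2^{-j}(\mathbf k+[0,1]^d)$ with $\mathbf k\in\mathbb N_0^d$ and $\sum_ik_i<2^j$. The cells cover $\Delta_d$. Let $I^*$ be the intersection of $\Delta_d$ with the concentric cube of side $(2r+1)2^{-j}$. The first lemma collects standard spline facts; for part (a), see Demko (1977).

**Lemma 1.**

*(a) $P_j$ and $Q_j$ have kernels bounded by $C2^{jd}\exp(-c2^j|\mathbf y-\mathbf z|)$. In particular, they are uniformly bounded on $L_\infty$.*

*(b) For $v\in\mathcal S_j$, $|a|\le r$ and $q\in\{2,\infty\}$, we have $\|\partial^av\|_q\lesssim2^{j|a|}\|v\|_q$ and $\|v\|_\infty\lesssim2^{jd/2}\|v\|$.*

*(c) For $\alpha<r$, $\|g-P_jg\|_\infty\lesssim2^{-j\alpha}\|g\|_{C^\alpha}$.*

*(d) $\|g-P_jg\|^2\lesssim\sum_I\inf_{v\in\mathcal S_j}\int_{I^*}(g-v)^2d\lambda$.*

*Proof.* Each cell contains the small simplex $2^{-j}(\mathbf k+\Delta_d)\subset\Delta_d$. The B-splines that do not vanish on the cell are linearly independent on this simplex. So each B-spline $b_\nu$ whose support contains a cell has a dual function $b_\nu^*$, supported on one such simplex, with $\|b^*_\nu\|_\infty\lesssim2^{jd}$ and $\langle b_\nu^*,b_\mu\rangle=\mathbb I(\mu=\nu)$. Hence $\|\sum c_\nu b_\nu\|_q\asymp2^{-jd/q}\|(c_\nu)\|_{\ell_q}$, which gives (b).

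The Gram matrix of the $b_\nu$, multiplied by $2^{jd}$, has spectrum in a fixed compact subset of $(0,\infty)$. Its entries vanish when $|\mu-\nu|_\infty>r$. In a Neumann series for its inverse, the $k$th term has geometrically small norm and vanishes when $|\mu-\nu|_\infty>kr$. Thus the entries of the inverse decay exponentially, which gives (a).

The operator $g\mapsto\sum\langle b_\nu^*,g\rangle b_\nu$ reproduces $\mathcal S_j$ and is uniformly bounded from $L_q(I^*)$ to $L_q(I\cap\Delta_d)$. This gives (d). Together with (a) and Taylor's formula, it also gives (c). ∎

**Lemma 2.** *Let $V=\sum_iV_i$ be a finite sum with $V_i\in\mathcal W_i$ and $\|V_i\|_\infty\le M(i+1)^{-4d}$. Put $g_j=\exp(P_jV)$. Then, for $j\ge1$ and with constants depending on $M$,*

$$\|Q_je^V-e^VV_j\|_\infty\lesssim j^{2-8d},\tag{4}$$

$$\|g_j\|_{(r)}\lesssim1+\sum_{i\le j}2^{ir}\|V_i\|,\qquad\|g_j-P_jg_j\|\lesssim\sum_{i\le j}2^{(i-j)r}\frac{\|V_i\|}{i+1}.\tag{5}$$

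*Proof.* Apply Lemma 1(b) to the levels $i\le j$ and the supremum bound to the others. This gives

$$|V(\mathbf z)-V(\mathbf y)|\lesssim j^{1-4d}(1+2^j|\mathbf y-\mathbf z|).$$

Also,

$$e^{V(\mathbf z)}=e^{V(\mathbf y)}\big\{1+V(\mathbf z)-V(\mathbf y)+\mathcal O(|V(\mathbf z)-V(\mathbf y)|^2)\big\}.$$

Integrating in $\mathbf z$ against the kernel of $Q_j$, which annihilates constants, proves (4).

Put $v=P_jV$, and let $a_1,\dots,a_k$ be nonzero multi-indices of total order at most $r$. Expand $\prod_l\partial^{a_l}v$ over levels. In each term, bound a factor of highest level $i$ in $L_2$ and the other factors in $L_\infty$. Since $\sum_{i'\le i}\|\partial^aV_{i'}\|_\infty\lesssim2^{i|a|}/(i+1)$ for $a\neq0$, we obtain

$$\Big\|\prod_{l\le k}\partial^{a_l}v\Big\|\lesssim\sum_{i\le j}2^{ir}(i+1)^{1-k}\|V_i\|.\tag{6}$$

The chain rule now gives the first bound in (5).

For the second, let $v_I$ be a value of $v$ on $I^*$, so that $|v-v_I|\lesssim1/(j+1)$ there. A derivative of order $r$ of $e^v-e^{v_I}v$ equals $(e^v-e^{v_I})\partial^av$ plus bounded multiples of products as in (6) with $k\ge2$. The sum of $e^{v_I}v$ and a polynomial of degree less than $r$ lies in $\mathcal S_j$. The claim therefore follows from the Bramble–Hilbert lemma, Lemma 1(d), (6) and the bounded overlap of the sets $I^*$. ∎

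**Lemma 3.** *For $T\in\mathcal T$, $J\ge1$ and measurable $\phi$ with $|\phi|\le1$, there is $\tilde\phi\in\mathcal G(T,J)$ with $\|\tilde\phi\|_\infty\lesssim1$ such that*

$$|\langle g,\phi\circ T-\tilde\phi\rangle|\lesssim2^{-Jr}\|g\|_{(r)}$$

*for every $g$ with $\|g\|_{(r)}<\infty$.*

*Proof.* Under $\lambda$, $\mathbf x$ has Lebesgue density $w=d!\prod_{i\le d+1}y_i$, and $|\partial^aw|\lesssim w$. The map $\mathbf x\mapsto\mathbf y$ has bounded derivatives. So the derivatives of order at most $r$ of $G(\mathbf x)=g(\mathbf y(\mathbf x))w(\mathbf x)$ have $L_1(\mathbb R^d)$ norms $\lesssim\|g\|_{(r)}$.

Let $T_*G$ be the density of the image of $G\,d\mathbf x$ under $T$. It exists because $T$ is a submersion, and $T_*$ does not increase $L_1$ norms. The columns $\mathbf v_l$ of $\nabla T^\top(\nabla T\nabla T^\top)^{-1}$ are bounded, as are their derivatives. They satisfy $\mathbf v_l\cdot\nabla(\chi\circ T)=(\partial_l\chi)\circ T$ for test functions $\chi$. Integration by parts gives

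$$\partial_lT_*G=T_*\operatorname{div}(G\mathbf v_l).$$

By iteration, the derivatives of order $r$ of $h=T_*G$ have $L_1$ norms $\lesssim\|g\|_{(r)}$.

Let $E$ be the cubewise orthogonal projection onto polynomials of degree less than $r$ on the dyadic cubes of side $2^{-J}$ in $\mathbb R^m$. It is self-adjoint and uniformly bounded on $L_1$ and $L_\infty$. Hence

$$\Big|\int(\phi-E\phi)h\Big|\le\int|h-Eh|\lesssim2^{-Jr}\|g\|_{(r)}.$$

Take $\tilde\phi=(\mathbb I_{[-AJ,AJ]^m}E\phi)\circ T$. By the Cauchy–Schwarz inequality and the choice of $A$, restricting to the box adds an error $\lesssim2^{-Jr}\|g\|$. ∎

Write $\ell(\theta)=\sum_i\log(p_\theta/f)(\mathbf y_i)$, and let $\Pi_n$ denote the posterior.

**Lemma 4.** *Let $\theta\mapsto\theta'$ map a subset of $\Theta$ into $\Theta$. Let $\kappa$ be a function on this subset with $\sum_{\theta:\theta'=\eta}e^{-\kappa(\theta)}\le2$ for every $\eta$. Then, for any data, the set of $\theta$ in the domain that violate*

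$$\ell(\theta')-\ell(\theta)\le\Gamma(\theta')-\Gamma(\theta)+\kappa(\theta)+2\log n\tag{7}$$

*has posterior probability at most $2/n^2$.*

*Proof.* A violating $\theta$ satisfies $\Pi_n(\theta)\le n^{-2}e^{-\kappa(\theta)}\Pi_n(\theta')$. Sum over $\theta$. ∎

For an injective map we may take $\kappa=0$. If a map alters only a fixed collection of free coordinates and words, then by (2) we may take $\kappa(\theta)$ to be their total length in $\theta$.

### 3.2 Proof of Theorem 1

Let $F=\log f$, which extends to $\mathbb R^d$ with bounded $C^\alpha$ norm. Let $\xi(h)=n^{-1}\sum_ih(\mathbf y_i)-\langle f,h\rangle$. For $1\le m\le d$ put

$$s_m=\lceil\log_2(n\epsilon_m^2)\rceil,\qquad J_m=\lceil s_m/m\rceil,\qquad j_0=\Big\lfloor\frac{\min(\alpha,1)\log_2n}{d(2\alpha+d)}\Big\rfloor .$$

These numbers are all of order $\log n$. They satisfy

$$2^{-\alpha J_m}\asymp\epsilon_m,\qquad s_m^2a_{s_m}\asymp n\delta_m^2,\qquad2^{j_0d}\le1/\epsilon_d,\qquad j_0\le\lfloor s_m/d\rfloor\le J_m\le s_m .\tag{8}$$

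Let $\theta^*$ have empty words. For $j\le\lfloor s_d/d\rfloor$, let its coordinate $B_{j,s_d}$ be a point of $\mathcal N_{j,s_d}$ nearest to $Q_jF$, and let its other coordinates be zero. By Lemma 1(c), $\|\log(p_{\theta^*}/f)\|_\infty\lesssim\epsilon_d$ and each $\psi_j(B_{j,s_d})$ is bounded. Hence $\Gamma(\theta^*)\lesssim n\delta_d^2$.

For a nonempty word $\mathbf w$ at any level, let $|\mathbf w|$ be its total length, and let $D(\mathbf w)=X-X'$ be the amount removed in its last update (1). The following statements hold together with probability tending to one, uniformly in $f$.

**(E1)** $\ell(\theta^*)\ge-n\delta_d^2$, and $\ell(\theta)\le-nH^2(p_\theta,f)+2|\theta|+2\log n$ for all $\theta$.

**(E2)** The bound $|\xi(h)|\lesssim\|h\|\sqrt{t/n}+\|h\|_\infty t/n$ holds for all $h=U_\theta$ with $t=|\theta|+\log n$, and for all $h=D(\mathbf w)$ with $t=|\mathbf w|+\log n$.

**(E3)** $|\xi(h)|\le\delta_m\|h\|$ for all $m$ and all $h\in P_{J_m}\mathcal G_{s_m}$.

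The first part of (E1) follows from Chebyshev's inequality, since the mean and variance of $\ell(\theta^*)$ are $\mathcal O(n\epsilon_d^2)$. The second follows from $\mathbb Ee^{\ell(\theta)/2}\le e^{-nH^2(p_\theta,f)/2}$, Markov's inequality and (2). Bernstein's inequality and (2) give (E2). Markov's inequality gives (E3), because the supremum of $\xi(h)^2$ over the unit ball of that space has mean at most $L\dim\mathcal G_{s_m}/n=o(\delta_m^2)$.

From now on, fix data satisfying (E1)–(E3), and write $p=p_\theta$.

**Step 1: the joint rate and uniform bounds.** Since $\Gamma(\theta)\ge4|\theta|$, (E1) gives

$$\Pi_n(\theta)\le\frac{\Pi_n(\theta)}{\Pi_n(\theta^*)}\le\exp\{-nH^2(p,f)-\Gamma(\theta)/4-|\theta|+Cn\delta_d^2\}.$$

By (2), outside a set of posterior probability at most $2e^{-n\delta_d^2}$,

$$nH^2(p,f)+\Gamma(\theta)\lesssim n\delta_d^2.\tag{9}$$

This proves the Hellinger bound. Henceforth we consider only $\theta$ satisfying (9).

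A nonzero $B_{j,s}$ then has $s\le\log_2n$ and $\|B_{j,s}\|_\infty\lesssim(j+1)^{-8d}\log n$. Hence

$$\sum_s\|B_{j,s}\|_\infty\lesssim j^{2-8d}\qquad(j>j_0).\tag{10}$$

Also $\sum_{u\le u_j}R_{j,u}\le2(j+1)^{-4d}$. So $\|U_j\|_\infty\lesssim j^{-4d}$ for $j>j_0$.

Put $V=\log p$ and $V_j=Q_jV$, so that $V_j=U_j$ for $j\ge1$. The spline $v=P_{j_0}(V-F)$ differs from $V-F$ by $o(1)$ in supremum norm. If $\|v\|_\infty\ge1$, Lemma 1(b) gives $|v|\ge1/2$ on a set of measure $\gtrsim2^{-j_0d}\ge\epsilon_d$. Then $H^2(p,f)\gtrsim\epsilon_d$, which contradicts (9).

Therefore $\|V-F\|_\infty\le2$, and so $\|V-F\|\lesssim H(p,f)\lesssim\delta_d$. By Lemma 1 and (8), with $\gamma=\min(\alpha,1/3)$,

$$\|V_j\|_\infty\lesssim2^{-j\alpha}+2^{j_0d/2}\delta_d\lesssim2^{-\gamma j}\qquad(j\le j_0).\tag{11}$$

In particular, $V$ satisfies the hypothesis of Lemma 2 with a constant $M$.

**Step 2: posterior draws inherit the smoothness of $f$.** Let $j\le\bar J=\max_mJ_m$. Obtain $\theta'$ by erasing all levels above $j$, and let $\kappa$ be the erased length. Then $\Gamma(\theta)-\Gamma(\theta')\ge(j+1)\kappa$. Discard the exceptional sets of Lemma 4 for these maps. The remaining $\theta$ satisfy

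$$j\kappa-2\log n\le\ell(\theta)-\ell(\theta').$$

Put $D=V-P_jV$ and $q=p_{\theta'}$, which is proportional to $g_j=\exp(P_jV)$. The function $D$ is bounded and orthogonal to $\mathcal S_j$, hence to the constants. The density $q$ is bounded away from zero. Thus $\log\langle q,e^D\rangle\ge\langle q,D\rangle+c\|D\|^2$, and

$$j\kappa-2\log n\le n\big\{\xi(D)+\|(I-P_j)(f-q)\|\,\|D\|-c\|D\|^2\big\}.$$

The erased levels themselves form a parameter of length $\kappa$. So (E2) gives $\xi(D)\le c\|D\|^2/2+C(\kappa+\log n)/n$. Once $j$ exceeds a constant $j_1$, the term $j\kappa$ absorbs $C\kappa$. Since $\sqrt{\log n/n}\lesssim2^{-j\alpha}$, we get

$$\|V-P_jV\|\lesssim2^{-j\alpha}+\|g_j-P_jg_j\|\qquad(j_1\le j\le\bar J).$$

Let $\beta_*=\max_{i\le\bar J}2^{i\alpha}\|V_i\|$. As $\alpha<r$, (5) gives $\|g_j-P_jg_j\|\lesssim\beta_*2^{-j\alpha}/(j+1)$. Consequently,

$$2^{(j+1)\alpha}\|V_{j+1}\|\le C+\frac{C\beta_*}{j+1}\qquad(j_1\le j\le\bar J).$$

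Beyond a fixed level the right side is at most $C+\beta_*/2$. Below that level, $2^{i\alpha}\|V_i\|$ is bounded by Step 1. Hence $\beta_*\lesssim1$.

Take $J=J_m$ and $g=P_Jf-g_J$. The last two displays, (5) and Lemma 1 now give

$$\|f-p-g\|\lesssim\epsilon_m,\qquad\|g\|_{(r)}\lesssim2^{Jr}\epsilon_m,\qquad\|(I-P_J)(f-p)\|\lesssim\epsilon_m .\tag{12}$$

**Step 3: the penalty on the relevant free coordinates is small.** Fix $m$, put $s=s_m$, and fix $j$ with $j_0<j\le J_m$. We show that, outside the exceptional set of one application of Lemma 4,

$$\psi_j(B_{j,s})\le(\log n)^C\,n\epsilon_m^{1+1/(2d)}.\tag{13}$$

Let $u$ be the largest integer with $\Lambda_u\le\epsilon_m^{-1+1/(2d)}$. Then $1\le u\le(d+1)\log\log n\le u_j$. By maximality, $\Lambda_u\ge\epsilon_m^{-1+3/(2d)}$. Since $\epsilon_d\le\epsilon_m^{1/d}$, it follows that

$$\Lambda_u\epsilon_m^2+\epsilon_d^2/\Lambda_u\le2\epsilon_m^{1+1/(2d)}.\tag{14}$$

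Obtain $\theta'$ by appending the letter $(u,s,B_{j,s})$ to the word at level $j$ and setting $B_{j,s}$ to zero. This map is injective. Let $X$ and $X'$ be as in (1) for the new letter, and put $D=X-X'$, $R=R_{j,u}$ and $p'=p_{\theta'}$. Then $U_\theta=U_{\theta'}+D$. By (7) and Jensen's inequality,

$$\begin{aligned}\psi_j(B_{j,s})&\le4(j+1)\Lambda_ua_s+2\log n+\ell(\theta)-\ell(\theta')\\&\le4(j+1)\Lambda_ua_s+2\log n+n\xi(D)-n\langle p'-f,D\rangle .\end{aligned}\tag{15}$$

We first show that the truncation does not decrease the expected log-likelihood; more precisely,

$$\langle p'-f,D\rangle\ge cR\|D\|_1 .\tag{16}$$

The function $\log p'$ differs from $V$ only at level $j$ and by a bounded constant. Its level $j$ is $\mathcal O(j^{-4d})$ in supremum norm, as in Step 1. So it satisfies the hypothesis of Lemma 2, and $c_1\le p'\le C_1$ for positive constants $c_1$ and $C_1$.

Level $j$ of $\log p'$ is the sum of $X'$, the registers below $u$, and the remaining free coordinates. Those registers have total supremum norm at most $R/(e-1)$. Because $R\ge(j+1)^{-6d}$ and $d\ge2$, the bounds (4) and (10) are $o(R)$. So is $\|Q_jf\|_\infty\lesssim2^{-j\alpha}$. Hence

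$$G:=Q_j(p'-f)=p'\,(X'+z)\qquad\text{with}\quad\|z\|_\infty\le3R/4 .$$

Pointwise,

$$|X'-G/C_1|\le(1-p'/C_1)R+(p'/C_1)\,3R/4\le(1-c_2)R,\qquad c_2=\frac{c_1}{4C_1}.$$

Thus $X'-G/C_1+h\in\mathcal C_{j,u}$ whenever $h\in\mathcal W_j$ and $\|h\|_\infty\le c_2R$. Since $X'$ is the projection of $X$ onto this convex set, $\langle D,-G/C_1+h\rangle\le0$. By Lemma 1(a), we may take $h=c_3R\,Q_j(\operatorname{sign}D)$ for a small constant $c_3$. As $D\in\mathcal W_j$, this proves (16).

Next we bound $\xi(D)$. A letter with first entry below $u$ clears all registers of index at least $u$. A letter with first entry at least $u$ does not read the registers below $u$. Therefore $D=D(\mathbf w)$, where $\mathbf w$ is the longest final segment of the new word in which all first entries are at least $u$.

Each old letter of $\mathbf w$ contributes at least $\Lambda_u$ times its length to $\Gamma(\theta)$. Thus

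$$t:=|\mathbf w|+\log n\le\Gamma(\theta)/\Lambda_u+a_s+\log n .$$

Since $\|D\|_\infty\le1$, we have $\|D\|^2\le\|D\|_1$. So (E2) gives

$$\xi(D)\le C\sqrt{\|D\|_1t/n}+Ct/n\le cR\|D\|_1+\frac{C't}{nR},$$

with $c$ as in (16). Substituting in (15) and using (9),

$$\psi_j(B_{j,s})\lesssim j\Lambda_ua_s+(j+1)^{6d}\big(n\delta_d^2/\Lambda_u+a_s+\log n\big).$$

Together with (14), this proves (13). We discard the exceptional sets for all $m$ and $j$.

**Step 4: correcting a summary.** Fix $T\in\mathcal T$ of dimension $m$, and put $s=s_m$, $J=J_m$ and $\tau=\delta_m$. For each remaining $\theta$, choose $\phi$ with $|\phi|\le1$ and $\langle f-p,\phi\circ T\rangle=d_T(p,f)$. Take $\tilde\phi\in\mathcal G(T,J)\subset\mathcal G_s$ from Lemma 3 and put $h=P_J\tilde\phi$. Then $\|h\|_\infty\lesssim1$. Define $\theta'$ as follows.

- For $j\le j_0$, erase level $j$, and then let $B_{j,s}$ be a point of $\mathcal N_{j,s}$ nearest to $V_j+\tau Q_j\tilde\phi$.
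- For $j_0<j\le J$, replace $B_{j,s}$ by a point of $\mathcal N_{j,s}$ nearest to $B_{j,s}+\tau Q_j\tilde\phi$.

The functions being approximated are bounded, and they lie in $Q_j\mathcal G_s$ by (8). Hence

$$\|U_{\theta'}-V-\tau h\|_\infty\le(J+1)2^{-(2r+1)s}\le\tau^2 .$$

Expanding the normalizing constant and using (E3), we get

$$\ell(\theta')-\ell(\theta)\ge n\tau\langle f-p,h\rangle-Cn\tau^2 .\tag{17}$$

Apply Lemma 4 with $\kappa$ equal to the length in $\theta$ of the levels $j\le j_0$ and of the coordinates $B_{j,s}$, $j_0<j\le J$. Then $\kappa\le\sum_{j\le j_0}\Gamma_j(\theta)+Ja_s$. In (7), the first of these two terms is cancelled by the cost saved in erasing those levels.

By (11), each new coordinate with $j\le j_0$ has bounded $\psi_j$. For $j_0<j\le J$, the quantity $1+\psi_j$ is multiplied by at most

$$\exp\{C(j+1)^{8d}\tau\}\le1+C'(j+1)^{8d}\tau .$$

So (8) and (13) give

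$$\Gamma(\theta')-\Gamma(\theta)+\kappa\le CJ^2a_s+(\log n)^{C}\,\tau\,n\epsilon_m^{1+1/(2d)}\lesssim n\tau^2 .$$

Outside the exceptional set, (7) and (17) therefore imply $\langle f-p,h\rangle\le C\delta_m$.

Finally,

$$d_T(p,f)=\langle f-p,\phi\circ T-\tilde\phi\rangle+\langle(I-P_J)(f-p),\tilde\phi\rangle+\langle f-p,h\rangle .$$

In the first term, split $f-p$ into $g$ and $f-p-g$. Lemma 3 and (12) show that this term is $\mathcal O(\epsilon_m)$. The second term is $\mathcal O(\epsilon_m)$ by (12). Thus $d_T(p,f)\lesssim\delta_m$.

Lemma 4 was used $\mathcal O(\log n)$ times. The discarded posterior mass is at most $2e^{-n\delta_d^2}+\mathcal O(n^{-2}\log n)\le1/n$, which completes the proof. ∎

### 3.3 Proof of Theorem 2

*Part (i).* Near an interior point, complete $T$ to a smooth chart $(\mathbf t,\mathbf z)\in\mathbb R^m\times\mathbb R^{d-m}$. In this chart $\lambda$ has a smooth positive density $w$. Let $b\ne0$ be smooth, supported in the open unit cube, and have integral zero. Let $\chi$ be a smooth probability density in $\mathbf z$ with small support; it is omitted if $m=d$. Consider

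$$f_\sigma=1+c_0K^{-\alpha}\frac{\chi(\mathbf z)}{w(\mathbf t,\mathbf z)}\sum_{\mathbf i}\sigma_{\mathbf i}\,b(K\mathbf t-\mathbf i),\qquad\sigma_{\mathbf i}=\pm1,$$

where $\mathbf i$ runs over a number of order $K^m$ of lattice points, with all supports in a fixed compact subset of the chart. For small $c_0$, these densities belong to $\mathcal F(\alpha,L)$.

Changing one sign alters the density of $T$ on a single cube, by an amount of order $K^{-\alpha-m}$ in $L_1$. The Kullback–Leibler divergence between the two samples is $\mathcal O(nK^{-2\alpha-m})$. With $K=\lceil n^{1/(2\alpha+m)}\rceil$ this is bounded, so no sign can be tested with vanishing error. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives a risk $\gtrsim K^mK^{-\alpha-m}\asymp\epsilon_m$.

*Part (ii).* Write $t=e^T/(1+e^T)=\sin^2(\vartheta/2)$ with $\vartheta\in(0,\pi)$. For an integer $K$, put $\phi=\sin(K\vartheta)$. Under any Dirichlet component of order $k$, $t$ has density

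$$g(t)=(a+b+1)\binom{a+b}{a}t^a(1-t)^b,$$

where $a,b\ge0$ are integers with $a+b+2\le k+d$. The mean of $\phi$ under this component is

$$\frac14\int_{-\pi}^{\pi}\sin(K\vartheta)\,\sin\vartheta\;g\big(\sin^2(\vartheta/2)\big)\,d\vartheta .$$

On the line $\operatorname{Im}\vartheta=\sigma$ we have $|t|+|1-t|=\cosh\sigma\le e^{\sigma^2/2}$ and $|\sin\vartheta|\le\cosh\sigma$. By the binomial theorem, the trigonometric polynomial $\sin\vartheta\,g(\sin^2(\vartheta/2))$ is bounded there by $(k+d)e^{(k+d)\sigma^2/2}$. Shifting the contour to $\sigma=\pm K/(k+d)$ bounds its Fourier coefficients of order $\pm K$. So every mixture $p$ of order $k$ satisfies

$$|\langle p,\phi\rangle|\lesssim(k+d)\exp\Big\{-\frac{K^2}{2(k+d)}\Big\}.\tag{18}$$

The same integral formula shows that $\langle1,\phi\rangle=0$ for large $K$.

Let $\chi\ge0$ be smooth, nonzero and compactly supported in the interior of $\Delta_d$. Put

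$$f_n=1+c_0K^{-\alpha}\big(\chi\phi-\langle\chi,\phi\rangle\big),\qquad K=\Big\lceil M\big(n(\log n)^{d/2}\big)^{1/(2\alpha+d)}\Big\rceil .$$

For small $c_0$, $f_n\in\mathcal F(\alpha,L)$. By the Riemann–Lebesgue lemma,

$$\langle f_n,\phi\rangle=c_0K^{-\alpha}\langle\chi,\phi^2\rangle\gtrsim K^{-\alpha}.$$

The value $k=1$ forces $p=1$. So, by Chebyshev's inequality, the integral of $\prod_i(p/f_n)(\mathbf y_i)$ under the prior is at least $\exp(-CnK^{-2\alpha})$ with probability tending to one. The part of this integral over $\{k>k_n\}$ has mean

$$\rho\{k>k_n\}\lesssim\exp(-\beta k_n^{d/2}/2).$$

Take $k_n=(C'nK^{-2\alpha})^{2/d}$, with $C'$ large and independent of $M$. Then the posterior probability of $\{k>k_n\}$ tends to zero in probability.

Now $K^2/k_n\ge(M^{2\alpha+d}/C')^{2/d}\log n$. For large $M$, (18) therefore gives $|\langle p,\phi\rangle|\le1/n$ for all $k\le k_n$. For these mixtures,

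$$d_T(p,f_n)\ge\langle f_n-p,\phi\rangle\gtrsim K^{-\alpha},$$

which is the stated bound. ∎
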